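# Mean Eigenvalues Determine the Complexity of Positive Linear Systems in UMD Banach Spaces

Claude

*Autonomous unpublished manuscript*

In Hilbert space, the speed of the conjugate gradient (CG) method is governed by eigenvalues. An operator $A$ from a Banach space into its dual has none. For self-adjoint, positive semidefinite systems in UMD spaces, we show that an averaged Courant–Fischer formula supplies the right substitute $\mu_k(A)$. Given a bound $R$ on the norm of a solution, a conjugate direction method reaches the energy error $O(R\sqrt{\mu_k(A)}/k)$ with $3k$ applications of $A$. For every $A$, no deterministic or randomized method has a better worst case over the operators dominated by $A$, up to constant factors in the error and in the number of applications. In closed subspaces of $L^p$, $1<p<\infty$, the method is explicit and has a limited-memory variant. For coercive systems in $\ell^p_n$ with condition number $\kappa$, the number of applications needed to halve the energy error is, in the worst dimension, of order $\kappa^{1/2}$ for $6/5\le p<\infty$, but only of order $\kappa^{p/(6-3p)}$ for $1<p<6/5$.

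**Keywords:** conjugate direction method; UMD space; linear operator equation; information-based complexity

**MSC:** 65J10, 65F10, 65Y20, 46B09

## 1 Introduction

This paper asks how many applications of $A$ are needed to solve

$$Ax=b \tag{1.1}$$

approximately. Here $X$ is a real Banach space with closed unit ball $B_X$, and $A\in\mathcal L(X,X^*)$ is self-adjoint and positive semidefinite. All operators below are of this kind. We suppose that $b=A\bar x$ for some $\bar x\in X$, and we measure errors in the energy seminorm $\|x\|_A=\langle Ax,x\rangle^{1/2}$. We write $A\preceq\widehat A$ if $\|x\|_A\le\|x\|_{\widehat A}$ for all $x$.

Our upper bounds hold in UMD spaces, that is, spaces in which martingale differences are unconditional. These include $L^p$, $W^{s,p}$ and the Schatten classes for $1<p<\infty$, and their closed subspaces; see Hytönen et al. [2016].

Herzog and Wollner [2016] studied (1.1) because it arises as the Newton system of optimal control problems in $L^p$. They replaced the Riesz map in CG by the duality mapping. For coercive operators,

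$$\lambda\|x\|_X^2\le\langle Ax,x\rangle\le\Lambda\|x\|_X^2,\qquad \kappa=\Lambda/\lambda, \tag{1.2}$$

their bound halves the error in $O(\kappa)$ steps. They pointed out that the finer Hilbert space theory rests on eigenvectors, which are unavailable here. They also asked for a bound which shows the benefit of storing previous directions.

To replace the eigenvalues, let $g_1,g_2,\dots$ be independent standard Gaussian variables and set

$$\gamma(u_1,\dots,u_m)=\Big(\mathbb E\,\Big\|\sum_{j=1}^m g_ju_j\Big\|_X^2\Big)^{1/2}.$$

We define the *mean eigenvalues* of $A$ by

$$\mu_m(A)=\sup\Big\{\frac{m}{\gamma(w_1,\dots,w_m)^2}\;:\;\langle Aw_i,w_j\rangle=\delta_{ij}\Big\}, \tag{1.3}$$

with $\sup\emptyset=0$. The number $\gamma(w_1,\dots,w_m)^2/m$ is the mean of $\|x\|_X^2$ over the energy unit sphere of $\operatorname{span}\{w_1,\dots,w_m\}$. With the maximum in place of the mean, (1.3) would be the Courant–Fischer formula. Such means are a standard tool in Banach space geometry; see Pisier [1989].

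Our main result has two halves. If $X$ is UMD and a bound $\|\bar x\|_X\le R$ is given, a conjugate direction method with one application of $A$ per step satisfies

$$\|x^{3k}-\bar x\|_A\le C_X\,\frac{R\sqrt{\mu_k(A)}}{k}\qquad\text{for all }k\ge1 \tag{1.4}$$

(Theorem 3.3). Conversely, let $\widehat A$ be any operator on any Banach space. Every method with $k$ applications, even a randomized one which knows $\widehat A$, has a median error of at least

$$10^{-5}\,\frac{R\sqrt{\mu_{240k}(\widehat A)}}{k} \tag{1.5}$$

for some system with $A\preceq\widehat A$ and $\|\bar x\|_X\le R$ (Theorem 5.2). Hence, in a UMD space, one method is optimal up to constants on all classes $\{A:A\preceq\widehat A\}$ and on all their unions. No logarithm is lost, and nothing is assumed about the decay of $\mu_k$.

The same numbers govern the coercive case (Theorem 5.3). For $\ell^p_n$ with $1<p<\infty$ and $\kappa>4n^{|1-2/p|}$, halving the error takes of the order of

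$$\min\big\{n,\ \kappa^{1/2},\ (\kappa\,n^{2/p^*})^{1/3}\big\} \tag{1.6}$$

applications, where $p^*$ is the conjugate exponent. The maximum over $n$ is of smaller order than $\sqrt\kappa$ exactly when $p<6/5$.

We count only applications of $A$. In subspaces of $L^p$, each step also solves an explicit convex problem built from stored data. In a general UMD space, the corresponding rule is obtained by a non-constructive argument.

We now relate these results to earlier work. In Hilbert space, bounds of the form (1.4) follow from the classical treatment of outlying eigenvalues; see Axelsson and Lindskog [1986]. The optimality theory is due to Nemirovsky [1992]. Braverman et al. [2020] and Dereziński et al. [2026] give lower bounds for randomized methods.

In Banach spaces, another CG-type method was proposed by Heber et al. [2016]. The method of Herzog and Wollner is the orthogonal greedy algorithm for the dictionary $B_X$ in the energy space. By Li and Siegel [2024], its error is therefore $O(R\,\varepsilon_k)$, where $\varepsilon_k$ is an entropy number of $B_X$ in that space. Estimate (1.4) gives $O(R\,\varepsilon_k/k)$ after $3k$ steps. For general smooth convex functions on $\ell^p$, $p\ge2$, the optimal rate of the function values is $k^{-1-2/p}$; see Guzmán and Nemirovski [2015]. Xie et al. [2025] obtain acceleration in non-Euclidean norms under a stronger smoothness condition.

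The closest results concern particular pairs of norms. Karmarkar et al. [2026] solve $\ell^2$–$\ell^1$ matrix games with a nearly optimal number of products. Loginov et al. [2026], extending work of Ouyang, find the optimal deterministic rates for quadratics with a Euclidean Hessian bound on $\ell^p$ balls, $1\le p<2$. Martínez-Rubio et al. [2026] treat general $\ell^q$-smooth convex functions on $\ell^p$ balls up to logarithms. For linear systems, (1.4) and (1.5) give one formula for all such pairs with $1<p\le q<\infty$; see Corollary 6.3.

Several of our tools have earlier sources. Imposing conjugacy as a constraint goes back to Zoutendijk [1960], and level cuts to Lemaréchal et al. [1995]. Slowly moving points in nested convex sets were studied by Bubeck et al. [2020] and used in optimization by Loginov et al. [2026] and Martínez-Rubio et al. [2026]. The minimax passage from martingales to strategies comes from online learning; see Abernethy et al. [2009], and Foster et al. [2017] for the role of UMD there. Wishart matrices were used as hard instances by Braverman et al. [2020].

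Section 2 introduces the method, and Section 3 proves its error bounds. Section 4 shows that, in subspaces of $L^p$, a memory of order $m$ replaces $\|A\|$ by $\mu_m(A)$. Section 5 contains the lower bounds, and Section 6 evaluates the rates in examples.

## 2 A Conjugate Direction Method with Stable Selection

We use three standard facts; see [Hytönen et al., 2017, Chapter 6].

- The function $\gamma$ is a norm on $X^m$, and it is invariant under orthogonal transformations of the tuple.
- It does not increase when the $u_j$ are multiplied by scalars of modulus at most one (the contraction principle).
- In $L^p$, it is equivalent to $\|(\sum_ju_j^2)^{1/2}\|_p$, with constants depending only on $p$.

The following object takes the place of the duality mapping.

**Definition 2.1.** A *selector* receives nonempty closed convex sets $B_X\supset K_1\supset K_2\supset\cdots$, one at a time. It returns points $z_t\in K_t$, where $z_t$ depends only on $K_1,\dots,K_t$. It is *$\beta$-stable*, with $\beta\ge1$, if for all such sequences and all $T$,

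$$\gamma(z_1-z_0,\dots,z_T-z_{T-1})\le\beta,\qquad\text{where } z_0=0. \tag{2.1}$$

Stable selectors are constructed at the end of this section. Given a parameter $\tau\ge0$, we select from the sets

$$K^k(\eta)=\big\{z\in B_X:\ \langle Ad^i,z-\tau x^k\rangle=0\ \text{ for }0\le i<k,\quad \langle r^k,z-\tau x^k\rangle\ge\eta\big\}. \tag{2.2}$$

**Algorithm 2.2** (Conjugate Directions with Stable Selection)**.**

1. Set $x^0:=0$, $r^0:=b$, $\eta:=\|b\|_{X^*}$ and $k:=0$.
2. If $r^k=0$, stop.
3. While $K^k(\eta)=\emptyset$, set $\eta:=\eta/2$ and restart the selector.
4. Pass $K^k(\eta)$ to the selector and receive $z^k$.
5. Set $d^k:=z^k-\tau x^k$ and $\alpha^k:=\langle r^k,d^k\rangle/\langle Ad^k,d^k\rangle$.
6. Set $x^{k+1}:=x^k+\alpha^kd^k$ and $r^{k+1}:=r^k-\alpha^kAd^k$.
7. Set $k:=k+1$ and go to step 2.

Let $\eta_k$ be the value of $\eta$ in step 4. A *stage* is a maximal run of indices with the same $\eta_k$. We put $E_k=\|x^k-\bar x\|_A^2$, and we extend the iterates as a constant sequence if the algorithm stops.

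**Remark 2.3.**

1. The directions are conjugate by construction, so there is no Gram–Schmidt step. The vectors $Ad^i$ must be stored.
2. In a Hilbert space, the element of least norm is a $1$-stable selector. With this selector and $\tau=0$, Algorithm 2.2 produces the CG iterates.

**Lemma 2.4.** Let the selector be $\beta$-stable and let $\tau\|\bar x\|_X\le1$. Then Algorithm 2.2 is well defined, and the following holds as long as $r^k\ne0$.

1. The directions are $A$-conjugate, and $\langle r^{k+1},d^i\rangle=0$ for $i\le k$.
2. We have $E_k-E_{k+1}\ge\eta_k^2/\|d^k\|_A^2$.
3. We have $K^{k+1}(\eta)\subset K^k(\eta)$ for all $\eta>0$.
4. If $\tau>0$, then $\tau E_k<2\eta_k$. If $\tau=0$ and (1.2) holds, then $\sqrt{\lambda E_k}<2\eta_k$.
5. The increments $h^k=z^k-z^{k-1}$, with $z^{-1}=0$, satisfy $\|h^k\|_A\ge\|d^k\|_A$, and $\langle Ah^j,h^k\rangle=0$ for $j\le k-2$.
6. For every finite subset $I$ of a stage, $\gamma\big((h^k)_{k\in I}\big)\le2\beta$.

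**Proof:** We argue by induction. Put $e^k=\bar x-x^k$. Then $r^k=Ae^k$ and $E_k>0$, and $e^k$ is conjugate to $d^0,\dots,d^{k-1}$. Hence

$$\tau\bar x\in K^k(\tau E_k)\quad\text{if }\tau>0,\qquad \frac{e^k}{\|e^k\|_X}\in K^k\Big(\frac{E_k}{\|e^k\|_X}\Big)\quad\text{if }\tau=0. \tag{2.3}$$

Thus the loop in step 3 ends. Since $\langle Ae^k,d^k\rangle\ge\eta_k>0$, we have $\|d^k\|_A>0$ and $\alpha^k>0$.

1. Conjugacy is imposed in (2.2). The orthogonality follows from it, from the induction hypothesis and from the choice of $\alpha^k$.
2. The exact line search gives $E_k-E_{k+1}=\langle r^k,d^k\rangle^2/\|d^k\|_A^2$.
3. Let $z\in K^{k+1}(\eta)$ and $u=z-\tau x^{k+1}$. Then $z-\tau x^k=u+\tau\alpha^kd^k$ is conjugate to $d^0,\dots,d^{k-1}$. Moreover, $\langle r^k,z-\tau x^k\rangle\ge\langle r^k,u\rangle=\langle r^{k+1},u\rangle\ge\eta$. In particular, the selector receives nested sets within each stage.
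4. The set $K^0(2\|b\|_{X^*})$ is empty. By step 3 and part (3), $K^k(2\eta_k)$ is empty for every $k$. Compare this with (2.3).
5. We have $h^0=d^0$ and $h^k=d^k-(1-\tau\alpha^{k-1})d^{k-1}$. Now use part (1).
6. The increments of a stage are those in (2.1), except that the first differs by an element of $B_X$. This gives the bound $\beta+1\le2\beta$. □

Parts (5) and (6) drive the analysis: every other increment forms a conjugate system, and this system is small in the norm $\gamma$.

**Proposition 2.5.** Every UMD space $X$ has a $\beta$-stable selector, with $\beta$ depending only on $X$.

**Proof:** A UMD space is reflexive and has finite cotype, so its Gaussian sums are dominated by sums with random signs; see Hytönen et al. [2016, 2017]. Together with the UMD inequality, this gives a constant $\beta\ge1$ such that

$$\mathbb E\,\gamma(z_1-z_0,\dots,z_T-z_{T-1})^2\le\beta^2\,\mathbb E\|z_T\|_X^2 \tag{2.4}$$

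for every $X$-valued martingale $z_1,\dots,z_T$ on a finite probability space, with $z_0=0$.

A selector is a point of the product $\prod K_T$, taken over all finite nested sequences $\mathbf K=(K_1,\dots,K_T)$. This product is convex, and it is compact in the product of the weak topologies. Let $F_{\mathbf K}$ be the square of the left side of (2.1). It is a convex, lower semicontinuous function of the selector.

By compactness, it suffices to satisfy finitely many of the inequalities $F_{\mathbf K}\le\beta^2$. By repeating last sets, we may assume that these sequences have the same length $T$. By the minimax theorem of Fan [1953], it then suffices to find, for each probability distribution on them, a selector with $\mathbb EF_{\mathbf K}\le\beta^2$.

Choose a point $\zeta\in K_T$ for each sequence and set $z_t=\mathbb E[\zeta\mid K_1,\dots,K_t]$. On initial segments of probability zero, choose any admissible point. Convexity gives $z_t\in K_t$, and (2.4) gives the required bound. □

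In $L^p$ there is an explicit rule. Its analysis is a pathwise square function estimate, in the spirit of Beiglböck and Siorpaes [2015].

**Proposition 2.6.** Let $X$ be a closed subspace of $L^p(\Omega)$, $1<p<\infty$. Then

$$z_t=\operatorname*{arg\,min}_{z\in K_t}\int_\Omega(|z|+S_{t-1})^p,\qquad S_t=\Big(\sum_{s=1}^t|z_s-z_{s-1}|^2\Big)^{1/2}, \tag{2.5}$$

defines a $\beta$-stable selector, with $\beta$ depending only on $p$.

**Proof:** The minimizer exists by weak compactness and is unique by strict convexity. Below, $c$ and $C$ denote positive constants depending only on $p$. Fix $T$, and put $z_{T+1}=z_T$, $S_{-1}=S_0=0$, $h_0=0$ and $h_t=z_t-z_{t-1}$.

For $S\ge0$, the function $\psi(u)=(|u|+S)^p$ satisfies

$$\psi(u)+\psi(v)-2\psi\Big(\frac{u+v}2\Big)\ge c_0\,(S+|u|+|v|)^{p-2}(u-v)^2 \tag{2.6}$$

with $c_0=c_0(p)>0$, where the right side is zero for $u=v$. To see this, integrate $\psi''(w)\ge p(p-1)(|w|+S)^{p-2}$ against the hat function on the segment from $u$ to $v$. For $p\le2$, use $|w|\le|u|+|v|$. For $p>2$, use that $|w|\ge(|u|+|v|)/4$ on a quarter of the segment.

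Set $\delta_0=0$ and

$$\delta_t=c_0\,(S_{t-2}+|z_t|+|z_{t-1}|)^{p-2}h_t^2,\qquad \Delta_t=S_t^p-S_{t-1}^p,$$

$$\pi_t=(|z_{t+1}|+S_t)^p-(|z_{t+1}|+S_{t-1})^p,\qquad F_t=\int_\Omega(|z_t|+S_{t-1})^p.$$

The functional minimized by $z_{t-1}$ is at least $F_{t-1}$ at the point $(z_{t-1}+z_t)/2$. Therefore (2.6) gives

$$F_t-F_{t-1}\ge\int_\Omega(\delta_t+\pi_{t-1}),\qquad 1\le t\le T+1. \tag{2.7}$$

We have $\pi_t\ge\Delta_t$ and $\Delta_t\le CS_t^{p-2}h_t^2$. We claim that, pointwise for $1\le t\le T$,

$$c\,\Delta_t\le(\pi_t-\Delta_t)+\tfrac13(\delta_{t-1}+\delta_t+\delta_{t+1}). \tag{2.8}$$

For $p\ge2$, the inequality $S_t\le S_{t-2}+|h_{t-1}|+|h_t|$ yields

$$S_t^{p-2}h_t^2\le C\,(S_{t-2}+|h_t|)^{p-2}h_t^2+C\,|h_{t-1}|^p\le C(\delta_t+\delta_{t-1}).$$

For $p<2$, we distinguish three cases.

- If $|z_{t+1}|\ge S_t$, then $\pi_t=p\int_{S_{t-1}}^{S_t}(|z_{t+1}|+s)^{p-1}\,ds\ge2^{p-1}\Delta_t$.
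- If $|z_t|\le2S_t$, then $S_{t-2}+|z_t|+|z_{t-1}|\le6S_t$, so $\delta_t\ge c\,\Delta_t$.
- Otherwise $|z_{t+1}|<S_t<|z_t|/2$, so $\delta_{t+1}\ge c\,|z_t|^p\ge c\,\Delta_t$.

This proves (2.8). Summing (2.7) and using $F_0=0$, we obtain

$$(1+c)\,\|S_T\|_p^p\le F_{T+1}\le(1+\|S_T\|_p)^p.$$

Hence $\|S_T\|_p\le C$, which implies (2.1). □

## 3 Convergence Analysis

We begin with the basic properties of the mean eigenvalues. Let $\varepsilon_m(A)$ be the infimum of all $\varepsilon$ such that $2^m$ energy balls of radius $\varepsilon$ cover $B_X$.

**Lemma 3.1.** In every Banach space, the following holds.

1. We have $\|A\|=\mu_1(A)\ge\mu_2(A)\ge\cdots$.
2. If $A\preceq\widehat A$, then $\mu_m(A)\le\mu_m(\widehat A)$.
3. If $\|x\|_A^2\le\Lambda'\|x\|_X^2$ on a subspace of codimension at most $m$, then $\mu_{2m}(A)\le2\Lambda'$.
4. We have $\sqrt{\mu_m(A)}\le2\varepsilon_m(A)$.

**Proof:** Let $U$ be the span of an $A$-orthonormal system, and let $M^2$ be the mean of $\|x\|_X^2$ over the energy unit sphere of $U$.

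1. The first identity follows from the Cauchy–Schwarz inequality for $A$. The number $M^2$ is the average of the corresponding means over the hyperplanes of $U$. Hence some hyperplane has a mean of at most $M^2$.
2. Rotate the system so that it is also $\widehat A$-orthogonal. Normalizing it for $\widehat A$ multiplies its vectors by factors of at most one.
3. Rotate a system of length $2m$ so that $w_1,\dots,w_m$ lie in the given subspace. Then $\Lambda'\gamma(w_1,\dots,w_{2m})^2\ge\mathbb E\|\sum_{j\le m}g_jw_j\|_A^2=m$.
4. Let $\dim U=m$, and normalize the volume so that the energy unit ball of $U$ has volume one. The volume of $B_X\cap U$ is the spherical mean of $\|x\|_X^{-m}$, which is at least $M^{-m}$ by Jensen's inequality. Projecting a covering of $B_X$ onto $U$ shows that this volume is at most $2^m\varepsilon_m(A)^m$. □

For a compact operator on a Hilbert space with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we thus have $\lambda_m\le\mu_m$ and $\mu_{2m}\le2\lambda_{m+1}$.

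In the rest of this section, the assumptions of Lemma 2.4 are in force and $\mu_m=\mu_m(A)$. If $\mu_m=0$, there are no $m$ conjugate directions of positive energy, so the algorithm solves (1.1) in fewer than $m$ steps. We may therefore assume $\mu_m>0$.

**Lemma 3.2.** Let $I$ be a finite set of steps. Let $\omega_k>0$ be weights which are constant on stages, and suppose that their values, counted once for each stage meeting $I$, sum to at most $\sigma$. Then

$$\gamma\big((\omega_kh^k)_{k\in I}\big)\le2\beta\sigma. \tag{3.1}$$

Moreover, all but at most $2m-2$ indices $k\in I$ satisfy

$$\omega_k^2\|d^k\|_A^2\le\delta:=(2\beta\sigma)^2\mu_m/m.$$

**Proof:** Inequality (3.1) follows from Lemma 2.4 (6) and the triangle inequality. If the second claim fails, then $m$ indices of equal parity violate the bound. By Lemma 2.4 (5), the corresponding vectors $w_k=h^k/\|h^k\|_A$ are $A$-orthonormal, and $\omega_k\|h^k\|_A>\sqrt\delta$. The contraction principle gives $\gamma((w_k))^2<(2\beta\sigma)^2/\delta=m/\mu_m$. This contradicts (1.3). □

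**Theorem 3.3.** Let $\|\bar x\|_X\le R$, and run Algorithm 2.2 with a $\beta$-stable selector and $\tau=1/R$. Then

$$\|x^{3m}-\bar x\|_A\le37\,\beta\,\frac{R\sqrt{\mu_m(A)}}{m}\qquad\text{for all }m\ge1.$$

**Proof:** Let $N\ge1$ and suppose that $E:=E_N>0$. For $k<N$, put

$$\omega_k=\big(\tau E/(2\eta_k)\big)^{1/4}. \tag{3.2}$$

By Lemma 2.4 (4), $\omega_k<1$. The levels of different stages differ by powers of two, so we may take $\sigma=6.5>\sum_{i\ge0}2^{-i/4}$.

Suppose that $n$ indices $k<N$ satisfy $\omega_k^2\|d^k\|_A^2\le\delta$ for some $\delta>0$. For each of them, parts (2) and (4) of Lemma 2.4 give

$$E_k-E_{k+1}\ge\frac{\eta_k^2\omega_k^2}{\delta}\ge\frac{\tau^2E_k^{3/2}E^{1/2}}{4\delta}.$$

By the convexity of $t\mapsto t^{-1/2}$, it follows that

$$E_{k+1}^{-1/2}-E_k^{-1/2}\ge\frac{\tau^2E^{1/2}}{8\delta}.$$

The other steps do not decrease $E_k^{-1/2}$. Summation yields $E^{-1/2}\ge n\tau^2E^{1/2}/(8\delta)$, that is,

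$$E_N\le8R^2\delta/n. \tag{3.3}$$

For $N=3m$, Lemma 3.2 allows $n=m$ and $\delta=(13\beta)^2\mu_m/m$. Since $13\sqrt8<37$, the claim follows. □

By Lemma 2.4 (4), the algorithm also provides the computable bound $\|x^k-\bar x\|_A^2<2R\eta_k$, which can serve as a stopping criterion. For coercive operators, no parameter needs to be known.

**Theorem 3.4.** Suppose that (1.2) holds, and run Algorithm 2.2 with a $\beta$-stable selector and $\tau=0$. Then, for all $j\ge0$ and all $m$ with $\mu_m(A)>0$,

$$\|x^{j+3m}-\bar x\|_A^2\le\Big(1+\frac{\lambda m^2}{64\beta^2\mu_m(A)}\Big)^{-1}\|x^j-\bar x\|_A^2.$$

**Proof:** Suppose that $E:=E_{j+3m}>0$. For $j\le k<j+3m$, put $\omega_k=\sqrt{\lambda E}/(2\eta_k)$. By Lemma 2.4 (4), $\omega_k<1$, so we may take $\sigma=2$. By Lemma 3.2 and Lemma 2.4 (2), at least $m$ of these steps satisfy

$$E_k-E_{k+1}\ge\frac{m\,\eta_k^2\omega_k^2}{16\beta^2\mu_m}=\frac{\lambda mE}{64\beta^2\mu_m}.$$

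Summing these inequalities proves the claim. □

## 4 Limited-Memory Variant

In this section, $X$ is a closed subspace of $L^p$ with $1<p<\infty$, the selection rule is (2.5), and $\tau=1/R$ with $\|\bar x\|_X\le R$. We keep only the last $L$ conjugacy conditions and summarize the earlier information in one half-space.

The optimality condition for (2.5) provides a subgradient $\xi^k$ of the functional at $z^k$ such that

$$H^k=\{z\in X:\langle\xi^k,z-z^k\rangle\ge0\}$$

contains the feasible set. The point $z^k$ then minimizes its functional on all of $H^k$.

**Algorithm 4.1** (Limited Memory)**.** Run Algorithm 2.2 with (2.2) replaced by

$$\big\{z\in B_X\cap H^{k-1}:\ \langle Ad^i,z-\tau x^k\rangle=0\ \text{ for }\max\{0,k-L\}\le i<k,\quad\langle r^k,z-\tau x^k\rangle\ge\eta\big\}.$$

At the start and at each restart, set $H^{k-1}:=X$.

This variant stores $L+O(1)$ vectors.

**Theorem 4.2.** Under the assumptions of this section, let $L\ge384m$ with $m\ge1$, and let $\beta$ be the constant from the proof of Proposition 2.6. Then the iterates of Algorithm 4.1 satisfy

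$$\|x^N-\bar x\|_A\le300\,\beta\,\frac{R\sqrt{\mu_m(A)}}{N}\qquad\text{for all }N\ge L.$$

**Proof:** We first adapt Lemma 2.4. Directions whose indices differ by at most $L$ are conjugate, and $r^k$ annihilates the last $L$ directions. Since $E_k$ decreases, induction within a stage shows that $\tau\bar x$ is feasible as long as $\tau E_k\ge\eta$. Hence the algorithm is well defined, and parts (2) and (4) remain valid. Part (5) holds for $2\le k-j<L$.

The proof of Proposition 2.6 used only that $z_t\in B_X$ and that $z_{t-1}$ minimizes its functional on the segment $[z_{t-1},z_t]$. The half-spaces ensure this, so part (6) and (3.1) remain valid as well. As before, we may assume $\mu_m>0$ and $E_N>0$.

Use the weights (3.2) and put $\delta=32(13\beta)^2\mu_m/N$. We claim that at least half of the indices $k<N$ satisfy $\omega_k^2\|d^k\|_A^2\le\delta$. Then (3.3) proves the theorem, because $13\sqrt{512}<300$.

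If the claim fails, then $n>N/4$ indices of equal parity violate the bound. For these, put $w_k=h^k/\|h^k\|_A$. By (3.1) and the contraction principle,

$$\gamma((w_k))^2<\frac{(13\beta)^2}{\delta}<\frac{n}{8\mu_m}. \tag{4.1}$$

Split the indices into at most $2N/L$ windows of length $L$. Within each window, the $w_k$ are $A$-orthonormal. Their Gram matrix $\Gamma$ in the energy product therefore satisfies $\operatorname{tr}\Gamma=n$ and $\|\Gamma\|\le2N/L\le8n/L$.

Let $u_1,\dots,u_{2m}$ be independent copies of $\sum_kg_kw_k$, and let $\Xi$ be their Gram matrix. A direct calculation gives

$$\mathbb E\,\gamma(u_1,\dots,u_{2m})^2=2m\,\gamma((w_k))^2,\qquad \mathbb E\,\|\Xi-nI\|_F^2=2m(2m+1)\operatorname{tr}\Gamma^2\le\frac{48m^2n^2}{L}.$$

Hence the expected number of eigenvalues of $\Xi$ below $n/2$ is at most $192m^2/L\le m/2$. By Markov's inequality, some realization has at least $m$ eigenvalues of size at least $n/2$ and satisfies $\gamma(u_1,\dots,u_{2m})^2\le4m\,\gamma((w_k))^2$.

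Rotate this realization to diagonalize $\Xi$, keep $m$ vectors belonging to such eigenvalues, and normalize them. The result is an $A$-orthonormal system whose squared $\gamma$-norm is at most $8m\,\gamma((w_k))^2/n$. By (4.1), this is less than $m/\mu_m$, which contradicts (1.3). □

## 5 Optimality

A *method with $k$ products* receives $b$, chooses $v_1,\dots,v_k\in X$ one after the other, receives each $Av_j$, and returns a point $\hat x\in X$. Its choices may be arbitrary measurable functions of the previous answers and of a random seed. The method may be tailored to $X$ and to the class of systems under consideration.

**Lemma 5.1.** Let $\widehat A$ be an operator on a Banach space $X$. Let $R>0$, $k\ge1$ and $n=240k$, and suppose that

$$\nu:=\frac{\mu_n(\widehat A)}{100\,n^2}>0.$$

For every method with $k$ products, there is a system (1.1) with $A\preceq\widehat A$ and the following properties.

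1. There is an $A$-orthogonal decomposition $X=U\oplus U^\perp$ with $\|x\|_A^2\ge\nu\|x\|_X^2$ on $U$ and $\|x\|_A=\|x\|_{\widehat A}$ on $U^\perp$.
2. There is a solution with $\|\bar x\|_X\le R$ and $\|\bar x\|_A^2\ge\nu R^2/300$.
3. With probability greater than $1/2$, we have $\|\hat x-\bar x\|_A>\frac12\|\bar x\|_A$.

**Proof:** *Construction.* Choose $\widehat A$-orthonormal vectors $w_1,\dots,w_n$ with

$$\gamma_0^2:=\gamma(w_1,\dots,w_n)^2\le\frac{10\,n}{9\,\mu_n(\widehat A)}.$$

Use them to identify their span $U$ with $\mathbb R^n$. Let $\Pi x=(\langle\widehat Aw_j,x\rangle)_j$ be the $\widehat A$-orthogonal projection onto $U$, and let $U^\perp=\ker\Pi$.

Let $G$ be a standard Gaussian $(n+2)\times n$ matrix and $W=G^\top G$. Define

$$\|x\|_A^2=\|x-\Pi x\|_{\widehat A}^2+\frac{\Pi x\cdot W\,\Pi x}{9n},\qquad b=s\,\Pi^*e_1,\qquad s^2=\frac{\nu R^2}{90\,n}.$$

Then $\bar x=9ns\,W^{-1}e_1\in U$ is a solution, and $\|\bar x\|_A^2=\nu R^2Q_0/10$ with $Q_0=e_1\cdot W^{-1}e_1$. The right-hand side $b$ does not depend on $W$.

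We use the following facts about a standard Wishart matrix of size $l$ with $l+2$ degrees of freedom; see [Muirhead, 1982, Section 3.2]. Its law is orthogonally invariant, and its diagonal entries are $\chi^2_{l+2}$. Its inverse has mean $I$, and the diagonal entries of the inverse are distributed as $1/\chi^2_3$. The Schur complement of its first entry is a matrix of the same kind of size $l-1$, independent of the first column.

*Admissible instances.* Let $g\in\mathbb R^n$ be standard Gaussian and independent of $W$. The law of $W^{-1/2}g$ is rotation invariant and $\mathbb E|W^{-1/2}g|^2=n$. Hence $\mathbb E\|W^{-1/2}g\|_X^2=\gamma_0^2$. By the contraction principle, the norm of $W^{-1/2}:\mathbb R^n\to X$ satisfies

$$\mathbb E\,\|W^{-1/2}\|_{2\to X}^2\le\gamma_0^2.$$

Let $\mathcal G$ be the event that

$$\|W\|\le9n,\qquad\|W^{-1/2}\|_{2\to X}^2\le10\gamma_0^2,\qquad Q_0\ge\tfrac1{30},\qquad Q_0\le10.$$

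We have $\mathbb P(\|G\|>\sqrt n+\sqrt{n+2}+t)\le e^{-t^2/2}$; see Davidson and Szarek [2001]. As $n\ge240$, the first condition fails with probability below $0.01$. By Markov's inequality, each of the other three fails with probability at most $0.1$. Thus $\mathbb P(\mathcal G)>2/3$.

On $\mathcal G$, we have $A\preceq\widehat A$, and every $x\in U$ satisfies $\|x\|_X^2\le90n\gamma_0^2\|x\|_A^2\le\|x\|_A^2/\nu$. Properties (1) and (2) follow.

*Progress of the method.* Fix the random seed. Each product with $A$ can be simulated by one product with $W$. We add $\Pi\hat x$ as a last query. By orthogonalizing, and by replacing redundant queries, we may assume that the queries $v_1,\dots,v_{k+1}\in\mathbb R^n$ are orthonormal.

Let $V_t$ be the span of the first $t$ queries. Let $\rho_t\in V_t^\perp$ be the Galerkin residual of $Wy=e_1$ on $V_t$; it is determined by the first $t$ answers. Let $W_t$ be the Schur complement of $W$ on $V_t^\perp$. The squared energy error $Q_t$ of the Galerkin solution satisfies

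$$Q_t=\rho_t\cdot W_t^{-1}\rho_t,\qquad Q_t-Q_{t+1}=\frac{(\rho_t\cdot v_{t+1})^2}{v_{t+1}\cdot W_tv_{t+1}}.$$

Given the first $t$ answers, the next answer is equivalent to $W_tv_{t+1}$, and $W_{t+1}$ is the corresponding Schur complement of $W_t$. By induction, the conditional law of $W_t$ is therefore Wishart of size $n-t$ with $n-t+2$ degrees of freedom. Consequently,

$$\mathbb E\,Q_t=\mathbb E|\rho_t|^2,\qquad\mathbb E\,(Q_t-Q_{t+1})\le\frac{\mathbb E|\rho_t|^2}{n-t}=\frac{\mathbb E\,Q_t}{n-t}.$$

Since $\mathbb E\,Q_0=1$, we obtain $\mathbb E\,(Q_0-Q_{k+1})\le(k+1)/n\le1/120$.

If the method halves the error, then $Q_{k+1}\le Q_0/4$. On $\mathcal G$, this forces $Q_0-Q_{k+1}\ge1/40$, which has probability at most $1/3$. Averaging over the seed, we see that the method succeeds with probability below $1/2$, conditionally on $\mathcal G$. Hence some $W$ in $\mathcal G$ also has property (3). □

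We call a nonempty class $\mathcal A$ of operators *solid* if $A\preceq\widehat A\in\mathcal A$ implies $A\in\mathcal A$. For instance, the operators bounded by one with respect to any second norm form a solid class. Put $\mu_m(\mathcal A)=\sup_{A\in\mathcal A}\mu_m(A)$.

Let $\mathcal E_k(\mathcal A,R)$ be the infimum of the errors which a method with $k$ products can guarantee, with probability at least $1/2$, for every system with $A\in\mathcal A$ and $\|\bar x\|_X\le R$.

**Theorem 5.2.** Let $\mathcal A$ be a solid class on a Banach space $X$. Then, for all $k\ge1$,

$$\mathcal E_k(\mathcal A,R)\ge10^{-5}\,\frac{R\sqrt{\mu_{240k}(\mathcal A)}}{k}.$$

If $X$ has a $\beta$-stable selector, as every UMD space does for some $\beta$, then

$$\mathcal E_{3k}(\mathcal A,R)\le37\,\beta\,\frac{R\sqrt{\mu_k(\mathcal A)}}{k}.$$

In this case, the worst-case error of Algorithm 2.2 with $\tau=1/R$ after $720k$ steps is at most $C\beta\,\mathcal E_k(\mathcal A,R)$, with an absolute constant $C$. This holds simultaneously for all $k$ and all solid classes.

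**Proof:** Apply Lemma 5.1 to each $\widehat A\in\mathcal A$ with $\mu_{240k}(\widehat A)>0$. With probability greater than $1/2$, the error exceeds $\frac12R\sqrt{\nu/300}$. Since $20\cdot240\sqrt{300}<10^5$, the lower bound follows. The other claims follow from Theorem 3.3 with $m=k$ and $m=240k$. □

We turn to coercive systems and normalize $\lambda=1$ and $\Lambda=\kappa$. Let $\kappa_0(X)$ be the infimum of all $\kappa$ for which such an operator exists. This is the squared Banach–Mazur distance from $X$ to a Hilbert space.

Let $N(X,\kappa)$ be the least $k\ge1$ for which some method with $k$ products achieves $\|\hat x-\bar x\|_A\le\frac12\|\bar x\|_A$, with probability at least $1/2$, for every such system. Finally, put

$$\mu_m(X)=\sup_{\|A\|\le1}\mu_m(A),\qquad m^*=\min\{m\ge1:\kappa\,\mu_m(X)\le m^2\}.$$

**Theorem 5.3.** If $X$ has a $\beta$-stable selector, then $N(X,\kappa)\le45\beta\,m^*$. If $X$ is any Banach space and $\kappa>4\kappa_0(X)$, then $N(X,\kappa)\ge m^*/7000$.

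**Proof:** For $m=\lceil14\beta\rceil m^*$, we have $\mu_m(A)\le\kappa\mu_{m^*}(X)\le(m^*)^2$. By Theorem 3.4, $3m\le45\beta m^*$ steps reduce the squared error by a factor of at least $1+196/64>4$.

For the lower bound, let $1\le k<m^*/7000$ and $n=240k$. Since $29n<m^*$, we have

$$\kappa\mu_n(X)\ge\kappa\mu_{29n}(X)>841\,n^2.$$

Choose $A_0$ with $2\|x\|_X^2\le\|x\|_{A_0}^2\le\frac\kappa2\|x\|_X^2$. Choose $A_1$ with $\|A_1\|\le1$ and $\mu_n(A_1)\ge\mu_n(X)/2$. Apply Lemma 5.1 to $\widehat A=A_0+\frac\kappa2A_1$. By Lemma 3.1 (2), $\nu\ge\kappa\mu_n(X)/(400n^2)>2$.

The resulting operator satisfies $\|x\|_A^2\ge2\|x\|_X^2$ on both $U$ and $U^\perp$. Since these spaces are $A$-orthogonal, we get $\|x\|_X^2\le\|x\|_A^2\le\kappa\|x\|_X^2$ on $X$. Property (3) of Lemma 5.1 shows $N(X,\kappa)>k$. □

Theorem 3.4 also shows that a relative error $\varepsilon\le1/2$ is reached in $O(\beta m^*\log(1/\varepsilon))$ steps. Our lower bound concerns a fixed reduction factor, and we do not claim that the factor $\log(1/\varepsilon)$ is sharp.

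## 6 Examples

In this section, constants depend only on the exponents and on the dimension of the domain $\Omega$. We first compute mean eigenvalues in sequence spaces.

**Lemma 6.1.** Let $1<p\le q<\infty$.

1. For $1\le m\le n$, we have $\mu_m(\ell^p_n)\asymp\min\{1,n^{2/p^*}/m\}$.
2. On $X=\ell^p$, the class $\mathcal A_q=\{A:\|x\|_A\le\|x\|_q\text{ for all }x\}$ satisfies $\mu_m(\mathcal A_q)\asymp m^{-\max\{2,q^*\}(1/p-1/q)}$.

**Proof:** In part (1), we read $q=p$.

*Upper bounds.* Let $w_1,\dots,w_m$ be $A$-orthonormal. Put $S=(\sum_jw_j^2)^{1/2}$ and $s=\|S\|_p$, so that $s\asymp\gamma(w_1,\dots,w_m)$. Bessel's inequality gives $\sum_j\langle Aw_j,e_i\rangle^2\le\|e_i\|_A^2\le1$. Hence, for every finite set $I$ of coordinates,

$$\sum_j\langle Aw_j,w_j1_I\rangle\le\sum_{i\in I}S_i. \tag{6.1}$$

In $\ell^p_n$, this gives $m\le n^{1/p^*}s$. Together with $\mu_m\le\mu_1\le1$, it proves the upper bound in (1).

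For (2), let $\theta>0$ and $I=\{i:S_i>\theta s\}$. Then $|I|\le\theta^{-p}$ and $\sum_{i\in I}S_i\le s\theta^{1-p}$. Moreover,

$$\sum_j\|w_j1_{I^c}\|_A^2=\mathbb E\,\Big\|\sum_jg_jw_j1_{I^c}\Big\|_A^2\le C\|S1_{I^c}\|_q^2\le Cs^2\theta^{2(1-p/q)}. \tag{6.2}$$

First take $\theta^{-p}=m/2$. After a rotation, which leaves $S$ unchanged, at least $m/2$ of the $w_j$ vanish on $I$. Then (6.2) gives $m/s^2\le Cm^{-2(1/p-1/q)}$.

Next take $\theta=m^{-q^*/(2p)}$. By (6.1), (6.2) and the Cauchy–Schwarz inequality,

$$m\le s\theta^{1-p}+C\sqrt m\,s\theta^{1-p/q}\le Cs\,m^{q^*/(2p^*)}.$$

Hence $m/s^2\le Cm^{-q^*(1/p-1/q)}$.

*Lower bounds.* For $q\ge2$, take $\|x\|_A^2=m^{2/q-1}\sum_{i\le m}x_i^2$ and $w_j=m^{1/2-1/q}e_j$. This gives $\mu_m(A)\ge c\,m^{-2(1/p-1/q)}$, as required in both parts.

For $q<2$ and $m\le n$, there is an $n\times m$ matrix $V$ with orthonormal columns and

$$\|V\|_{2\to q^*}\le\vartheta:=C\,(\sqrt m+n^{1/q^*})/\sqrt n.$$

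This is trivial for $m>n/4$. For $m\le n/4$, a Gaussian matrix $G$ satisfies, with positive probability, both $\|G\|_{2\to q^*}\le C(\sqrt m+n^{1/q^*})$ and $|Ga|\ge\sqrt n\,|a|/4$ for all $a$. This follows from the Chevet and Gordon inequalities; see Davidson and Szarek [2001]. We then take $V=G(G^\top G)^{-1/2}$.

Put $\|x\|_A=|V^\top x|/\vartheta\le\|x\|_q$ and $w_j=\vartheta Ve_j$. Since $\|x\|_p\le n^{1/p-1/2}\|x\|_2$ on $\mathbb R^n$, we obtain

$$\mu_m(A)\ge\frac{n^{1-2/p}}{\vartheta^2}\ge\frac{c\,n^{2/p^*}}{m+n^{2/q^*}}.$$

This proves (1). The choice $n=\lceil m^{q^*/2}\rceil$ proves (2). □

**Corollary 6.2.** Let $1<p<\infty$. If $\kappa>4n^{|1-2/p|}$, then $N(\ell^p_n,\kappa)$ is of the order (1.6). For $\kappa\ge5$,

$$\sup_nN(\ell^p_n,\kappa)\asymp\begin{cases}\kappa^{p/(6-3p)},&1<p<6/5,\\ \kappa^{1/2},&6/5\le p<\infty.\end{cases}$$

**Proof:** It is classical that $\kappa_0(\ell^p_n)=n^{|1-2/p|}$. Since $\mu_m(\ell^p_n)=0$ for $m>n$, Lemma 6.1 (1) shows that $m^*$ is of the order (1.6). The first claim follows from Theorem 5.3.

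For $p\ne2$, the class is empty unless $n\le\kappa^{1/|1-2/p|}$, and the lower bound applies to $n=\lfloor(\kappa/5)^{1/|1-2/p|}\rfloor$. For $p=2$, take $n=\lceil\kappa\rceil$. In all cases this $n$ is at least $c\kappa$. The last term of (1.6) is then of order $\kappa^{p/(6-3p)}$ for $p<2$, and of order at least $\kappa^{2/3}$ for $p\ge2$. □

**Corollary 6.3.** For $1<p\le q<\infty$ and $X=\ell^p$,

$$\mathcal E_k(\mathcal A_q,R)\asymp R\,k^{-1-\max\{1,q^*/2\}(1/p-1/q)}.$$

**Proof:** Combine Lemma 6.1 (2) with Theorem 5.2. □

For $q=2$, the square of this rate is the rate $k^{-1-2/p}$ found by Loginov et al. [2026].

**Example 6.4** (Regular solutions in $L^p$)**.** Newton systems of control problems in $L^p$ lead, after scaling, to the class $\mathcal A=\{A:\|x\|_A\le\|x\|_{L^p(\Omega)}\}$. Let $\Omega=(0,1)^d$ and $2\le p<\infty$. Suppose that the solution is bounded by $R$ in $X=W^{s,r}(\Omega)$, where $s\ge1$ is an integer, $1<r<\infty$ and $s/d>1/r-1/p$. Then

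$$\mathcal E_k(\mathcal A,R)\asymp R\,k^{-1-s/d}.$$

Indeed, $X$ embeds as a closed subspace into an $L^r$ space through its derivatives, so Proposition 2.6 applies. The entropy numbers of $X\hookrightarrow L^p$ are $O(m^{-s/d})$ by Birman and Solomjak [1967]. Lemma 3.1 (4) therefore gives $\mu_m(\mathcal A)\le Cm^{-2s/d}$.

Conversely, let $A$ be the $L^2$ inner product. Take $m=l^d$ rescaled copies of a smooth bump function with disjoint supports, normalized in $L^2$. Their derivatives up to order $s$ are bounded by $C\sqrt m\,l^s$, so $\mu_m(A)\ge c\,m^{-2s/d}$. Theorem 5.2 gives the stated rate.

**Example 6.5** (The duality mapping does not suffice)**.** Let $1<p<\infty$ and $p\ne2$. There is a two-valued random variable $\xi$ with $\mathbb E\,\xi=1$ and $\mathbb E\operatorname{sgn}(\xi)|\xi|^{p^*-1}=0$. To obtain it, take the values $2$ and $-1$ with probabilities in the ratio $1:2^{p^*-1}$, and rescale.

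Let $\xi_0,\dots,\xi_{n-1}$ be independent copies, and let $X$ be the $L^p$ space of the underlying finite probability space. Put $\rho_t=(n-t)\xi_t$ and $\rho_n=0$, and define

$$\|x\|_A^2=\sum_{t<n}\langle\rho_t-\rho_{t+1},x\rangle^2,\qquad\bar x=1,\qquad b=A\bar x=\rho_0.$$

Khintchine's inequality for the bounded centered variables $\xi_t-1$ gives $\|A\|\le Cn^2$.

Let $y_t=\operatorname{sgn}(\rho_t)|\rho_t|^{p^*-1}$ be the image of $\rho_t$ under the inverse duality mapping. By independence, $\langle\rho_s,y_t\rangle=0$ for $s\ne t$. Hence

$$\sum_{t\le j}\frac{Ay_t}{\langle\rho_t,y_t\rangle}=\rho_j-\rho_{j+1},$$

and $\rho_k$ is the Galerkin residual on $\operatorname{span}\{y_0,\dots,y_{k-1}\}$. By induction, the method of Herzog and Wollner [2016] has the residuals $\rho_k$ and the squared errors $\langle\rho_k,\bar x\rangle=n-k$.

For $n=2k$, its error is thus at least $c\,\|\bar x\|_X\sqrt{\|A\|/k}$. By continuity, this persists under a small perturbation which makes $A$ injective. Therefore that method does not satisfy (1.4) with a constant depending only on $p$.

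## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *Conference on Learning Theory*, 2009.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

M. Beiglböck and P. Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 21:360–373, 2015.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *Conference on Learning Theory*, 2020.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *Symposium on Discrete Algorithms*, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

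M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

D. J. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. arXiv:1704.04010, 2017.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

F. Heber, F. Schöpfer, and T. Schuster. A CG-type method in Banach spaces with an application to computerized tomography. arXiv:1602.04036, 2016.

R. Herzog and W. Wollner. A conjugate direction method for linear systems in Banach spaces. Preprint, Technische Universität Chemnitz, 2016.

T. Hytönen, J. van Neerven, M. Veraar, and L. Weis. *Analysis in Banach Spaces*, volumes I and II. Springer, 2016 and 2017.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

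C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 34:779–802, 2024.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

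S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

G. Zoutendijk. *Methods of Feasible Directions*. Elsevier, 1960.
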